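# Minimax Theory for Semi-Symmetric Tensor PCA: Optimal Rates, Exact Constants, and a Jump at the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-Symmetric Tensor PCA (SS-TPCA) summarizes $T$ networks on $p$ vertices by a rank-$r$ principal network and a loading vector. For signal strength $d$ and noise level $\sigma$, Weylandt and Michailidis bounded the loading error by roughly $\sigma r\sqrt{pT}/d$ and conjectured that the method is nearly minimax. Later work reduced the bound to $\sigma\sqrt{p+T}/d$. We show that, under arbitrary independent sub-Gaussian noise and $d\gtrsim\sigma\sqrt{p+T/r}$, the minimax rate is $\sigma\sqrt{T/r}/d$. SS-TPCA can miss this rate by a polynomial factor when the noise variances differ, but a cross-fitted refinement attains it. Under homoskedastic Gaussian noise, SS-TPCA itself is rate-optimal down to the spectral threshold $d=\sigma\sqrt p$. Below that threshold, the minimax squared error is larger by a factor of order $p/r$, unless it saturates at a constant. For $r=o(p)$ and vanishing risk, we find the exact asymptotic minimax risk on both sides of the threshold.

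## 1 Introduction

A collection of undirected networks on a common vertex set is a list of symmetric matrices. In the single-factor model of Weylandt and Michailidis (2022), each matrix is a noisy multiple of one low-rank principal network:
$$X_t=d\,u_{*t}\,V_*V_*^\top+E_t,\qquad t=1,\dots,T. \tag{1}$$
Here $V_*\in\mathbb R^{p\times r}$ has orthonormal columns and $u_*\in\mathbb R^T$ is a unit vector. The loading vector $u_*$ records how strongly each subject or time period expresses the principal network.

Their main theorem concerns an alternating algorithm started near $u_*$. If $d\gtrsim\sigma r\sqrt T(\sqrt p+\sqrt{\log T})$, it bounds the Euclidean error of the loading vector by $\sigma r\sqrt{pT}/d$, up to a logarithmic term. They conjecture that the method is minimax up to a logarithmic factor, and they suspect that their initialization condition is stronger than necessary.

This paper determines how well $u_*$ can be estimated and when SS-TPCA achieves that accuracy.

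### 1.1 Background and Related Work

The closest result is that of Liu, Zheng, Zhang and Allen (2023). Specialized to (1), it gives error $\sigma\sqrt{p+T}/d$ for $u_*$, and for $V_*$ in operator norm, when $d\gtrsim\sigma\sqrt{p+T}$. Their spectral initialization also needs $rd^2\gtrsim\sigma^2(p\sqrt T+T)\log T$ and equal total variance across slices.

For Tucker decompositions, Zhang and Xia (2018) established statistical and computational limits. Luo et al. (2021) gave mode-wise perturbation bounds with first- and higher-order terms, as in our Theorem 1(a). Their signal condition here reads $d\gtrsim\sigma\sqrt{pr+T}$. Distributional results at stronger signals appear in Xia, Zhang and Zhou (2022) and Agterberg and Zhang (2024).

Agterberg (2026) obtains the optimal subspace rate in a more general common-subspace model with homoskedastic noise, under conditions that here include $d\gtrsim\sigma r\sqrt p\,T^{1/4}$. That paper also gives low-degree evidence that $d\gtrsim\sigma\sqrt p\,T^{1/4}$ is necessary in polynomial time when $r=1$. Our rate for $V_*$ has the same form as that of Lyu and Xia (2023) for low-rank Gaussian mixtures.

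The threshold $d=\sigma\sqrt p$ is the Wigner version of the transition of Baik, Ben Arous and Péché (2005); see Benaych-Georges and Nadakuditi (2011) and, for growing rank, Huang (2018). Detection below such thresholds is studied by Onatski, Moreira and Hallin (2013), Chung and Lee (2019), and El Alaoui, Krzakala and Jordan (2020). In symmetric tensor PCA, the limiting correlation jumps from zero to a constant (Jagannath, Lopatto and Miolane, 2020). The jump found here changes the order of the risk, and it occurs already for $T=2$.

Unequal variances are known to bias spectral methods (Zhang, Cai and Wu, 2022; Liu, Wang and Wang, 2026). Bao et al. (2026) split entries at random to estimate spikes with incoherent directions. We also split entries, and add a diagonal term so that no incoherence is needed.

### 1.2 Notation

Throughout, $T\ge2$ and $1\le r\le p/2$. Put $P_*=V_*V_*^\top$. For a tensor $\mathcal X$ with slices $X_t$, write
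$$\mathcal X(u)=\sum_tu_tX_t,\qquad \mathcal X^*(B)=(\langle X_t,B\rangle)_{t\le T}.$$
The entrywise product is $\odot$, and $\mathsf{Norm}(v)=v/\|v\|$. Eigenvalues are listed in decreasing order.

The error of a rank-$r$ projection $P=VV^\top$ is $\delta(P)=\|P-P_*\|_F/\sqrt r$. It dominates $\min_O\|V_*-VO\|_F/\sqrt r$, where $O$ ranges over orthogonal matrices. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

In both noise models, the entries $E_{ijt}$ with $i\le j$ are independent and centered.

- **(SG)** They are sub-Gaussian, with variance proxy $\sigma^2$ off the diagonal and $2\sigma^2$ on it. Their laws may all differ.
- **(G)** They are Gaussian with exactly these variances, so each $E_t/\sigma$ is a GOE matrix.

The results are stated in terms of
$$a=\frac{\sigma\sqrt{T/r}}d,\qquad b=\frac{\sigma\sqrt p}d.$$

### 1.3 Contributions

We make three contributions.

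1. Under (SG), we attain the minimax rate $a$ for the loading vector, with weaker signal and initialization conditions than those of Weylandt and Michailidis.
2. We settle their conjecture for the loading vector above the threshold. It fails under (SG). Under (G) it holds with no logarithmic loss, and with the optimal constant when $r=o(p)$ and $a\to0$.
3. We find the minimax risk below the threshold, where it has a different order.

| Result | Noise | Signal condition, given a warm start | Loading error |
|---|---|---|---|
| Weylandt and Michailidis (logarithms omitted) | sub-Gaussian | $d\gtrsim\sigma r\sqrt{pT}$ | $\sigma r\sqrt{pT}/d$ |
| Liu et al. (2023) | sub-Gaussian | $d\gtrsim\sigma\sqrt{p+T}$ | $\sigma\sqrt{p+T}/d$ |
| Theorem 1(b) | sub-Gaussian | $d\gtrsim\sigma\sqrt{p+T/r}$ | $\sigma\sqrt{T/r}/d$, minimax rate |
| Theorems 3 and 4 | Gaussian | $d\ge(1+\varepsilon)\sigma\sqrt p$, $a\to0$, $r=o(p)$ | $\dfrac{\sigma\sqrt{2(T-1)/r}}{d-\sigma^2p/d}$, minimax constant |

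Section 2 defines the estimators. Section 3 states the results and outlines the arguments, and Section 4 discusses what remains open. Full proofs are in the Supplementary Materials.

## 2 Semi-Symmetric Tensor PCA and Its Refinements

The SS-TPCA solution $(\hat u_{\rm LS},\hat P_{\rm LS})$ is the least-squares fit of (1). It maximizes $\langle\mathcal X(u),P\rangle$ over unit vectors $u$ and rank-$r$ projections $P$.

**Algorithm 1** (Weylandt and Michailidis). Given a unit vector $u^{(0)}$, repeat
$$P^{(k+1)}=\Pi\big(\mathcal X(u^{(k)})\big),\qquad u^{(k+1)}=\mathsf{Norm}\big(\mathcal X^*(P^{(k+1)})\big).$$

Here $\Pi(A)$ projects onto $r$ leading eigenvectors of $A$. The original algorithm ranks eigenvalues by magnitude, whereas exact block maximization ranks them algebraically. Our results hold for both conventions, with ties broken arbitrarily. The least-squares solution is a fixed point of the algebraic version.

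### 2.1 Trace Initialization

The traces of the slices give the estimator
$$\tilde u=\mathsf{Norm}\big(\mathcal X^*(I)\big).$$
Partial traces were used in tensor PCA by Hopkins et al. (2016) and Anandkumar et al. (2017). They suit model (1) because $\operatorname{tr}P_*=r$ grows with the rank.

### 2.2 Cross-Fitted SS-TPCA

The $u$-update of Algorithm 1 weights each edge using that edge's own noise. The following refinement removes the resulting bias.

**Algorithm 2.**

1. Run two steps of Algorithm 1 and put $\hat d=\|\mathcal X^*(P^{(2)})\|/r$. Let $\tau$ be the power of two in $(\hat d/5,\,2\hat d/5]$. Let $\mathsf{Soft}(A)=(A-\tau I)_+$, the spectral positive part.
2. Draw independent symmetric matrices $\Xi_1,\dots,\Xi_K$ with independent uniform signs on and above the diagonal. Put $\Omega_j^\pm=\mathbf 1\mathbf 1^\top\pm\Xi_j$.
3. Starting from $u^{(2)}$, repeat $u\leftarrow\mathsf{Norm}(\mathcal X^*(B(u)))$, where
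$$B(u)=C_0\,I\odot\mathsf{Soft}(\mathcal X(u))+\frac1K\sum_{j=1}^K\Omega_j^-\odot\mathsf{Soft}\big(\Omega_j^+\odot\mathcal X(u)\big)$$
and $C_0$ is a sufficiently large absolute constant.

The sum predicts half of the edges from the other half. This prediction can fail when $P_*$ is concentrated on few vertices, and in that case the diagonal term carries the signal.

### 2.3 A One-Step Estimator for Weak Signals

For known $d$ and $\sigma$ with $b>1$, define
$$R=\Big((b+b^{-1})I-\frac{\mathcal X(\tilde u)}{\sigma\sqrt p}\Big)^{-1},\qquad \hat u_{\rm OS}=\mathsf{Norm}\Big(\tilde u+\frac{b-b^{-1}}{dr}(I-\tilde u\tilde u^\top)\mathcal X^*(R)\Big). \tag{2}$$
We set $R=0$ if $\lambda_1(\mathcal X(\tilde u))/(\sigma\sqrt p)>1+(b+b^{-1})/2$. The weight $R$ is proportional to the gradient of the log-determinant statistic used for detection by Chung and Lee (2019).

## 3 Optimality of SS-TPCA

We begin in the setting of the original consistency theorem. For $x\ge1$, let $a_x=\sigma\sqrt{(T+x)/r}/d$ and $b_x=\sigma\sqrt{p+x}/d$.

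**Theorem 1.** *Assume (SG) and $a_x+b_x\le c$. Consider any unit vector $u^{(0)}$, possibly data-dependent, that satisfies one of the following:*

- *(I1) $\langle u^{(0)},u_*\rangle\ge C(a_x+b_x)$;*
- *(I2) $u^{(0)}=\tilde u$ and $rd^2\ge C\sigma^2(p+x)(\sqrt T+x)$.*

*With probability at least $1-Ce^{-x}$, the following hold for all such $u^{(0)}$ and all $k\ge2$.*

*(a) Algorithm 1 satisfies $\|u^{(k)}-u_*\|\le C(a_x+b_x^2)$ and $\delta(P^{(k)})\le C(b_x+a_x^2)$.*

*(b) If $Cx\le K\le d^2/\sigma^2$, then $k$ repetitions of step 3 of Algorithm 2 give*
$$\|\hat u-u_*\|\le C\,\frac{\sigma}{d}\sqrt{\frac{T+x}r}+2^{-k}.$$

*(c) Under (G), Algorithm 1 itself satisfies $\|u^{(k)}-u_*\|\le Ca_x+2^{-k}$ and $\delta(P^{(k)})\le Cb_x+2^{-k}$.*

Condition (I1) permits an initial correlation that tends to zero. Condition (I2) gives a polynomial-time procedure with no logarithmic factor in the signal condition and no equal-variance assumption. The term $b_x^2$ in part (a) reflects a real bias.

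**Proposition 1.** *There are parameters and an (SG) noise law such that, under the conditions and on the event of Theorem 1, $\sin\angle(u^{(k)},u_*)\ge cb^2$ for every $k\ge2$. The same bound holds for $\hat u_{\rm LS}$.*

For example, take $T=2$, $r=1$ and $d=\sigma p^{3/4}$. SS-TPCA then has error of order $p^{-1/2}$, while Algorithm 2 has error of order $p^{-3/4}$. So the minimax conjecture fails for general sub-Gaussian noise.

For the next results, define the minimax risks under (G), with $d$, $\sigma$ and $r$ known:
$$\mathfrak R_u=\inf_{\hat u}\sup_{u_*,P_*}\mathbb E\sin^2\angle(\hat u,u_*),\qquad \mathfrak R_V=\inf_{\hat P}\sup_{u_*,P_*}\mathbb E\,\delta(\hat P)^2 .$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. With constants depending only on $\varepsilon$,*
$$\mathfrak R_u\asymp\begin{cases}\min\Big\{1,\dfrac{\sigma^2T}{rd^2}\Big\},& b\le1-\varepsilon,\\[3mm] \min\Big\{1,\dfrac pr\cdot\dfrac{\sigma^2T}{rd^2}\Big\},& b\ge1+\varepsilon.\end{cases}$$
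*The two rates are attained by $\hat u_{\rm LS}$ and $\tilde u$ respectively. They remain the minimax rates when the supremum also runs over all (SG) noise laws, with the first case restricted to $b\le c$.*

*For every $d>0$, $\mathfrak R_V\asymp\min\{1,\,b^2+a^2b^2\}$, and $\hat P_{\rm LS}$ attains this rate.*

**Theorem 3.** *Assume (G), $r/p\to0$ and $b\to\beta$.*

*(a) If $\beta\in[0,1)$ and $a\to0$, then*
$$\mathfrak R_u=(1+o(1))\,\frac{2\sigma^2(T-1)}{rd^2(1-\beta^2)^2},$$
*and $\hat u_{\rm LS}$ attains this risk.*

*(b) If $\beta\in(1,\infty)$ and $T/r^2\to0$, then*
$$\mathfrak R_u=(1+o(1))\,\frac{2(T-1)(\beta^2-1)}{r^2},$$
*and $\hat u_{\rm OS}$ attains this risk. If instead $T/r^2\to\infty$, then $\mathfrak R_u\to1$.*

In particular, when $r^2\ll T\ll pr$, the risk tends to zero above the threshold and to one below it. The last theorem shows that the iterates of Algorithm 1 also reach the optimal constant.

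**Theorem 4.** *Under the conditions of Theorem 3(a), fix $\varepsilon\in(0,1-\beta)$. There is a random vector*
$$\xi\sim\mathcal N\Big(0,\ \frac{2\sigma^2}{rd^2(1-\beta^2)^2}(I-u_*u_*^\top)\Big)$$
*such that $\|u^{(k)}-u_*-\xi\|=o_P(a)$. This holds uniformly over all unit $u^{(0)}$ with $\langle u^{(0)},u_*\rangle\ge\beta+\varepsilon$ and all $k\ge C_{\beta,\varepsilon}\log(1/a)$.*

The initialization condition asks only that the spike in $\mathcal X(u^{(0)})$ exceed the spectral threshold by a fixed margin. If $T=o(r^2)$, then $\tilde u$ is consistent and meets this condition for every $\beta<1$.

### 3.1 Connection with Matrix PCA

An oracle who knows $P_*$ observes $\mathcal X^*(P_*)\sim\mathcal N(dr\,u_*,2r\sigma^2I)$ and has asymptotic risk $2\sigma^2(T-1)/(rd^2)$. Above the threshold, not knowing $P_*$ costs exactly the factor $(1-\beta^2)^{-2}$. The quantity $1-\beta^2$ is the squared eigenvector overlap of matrix PCA.

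Below the threshold, the leading eigenvectors have vanishing overlap with $P_*$. The optimal estimator (2) uses the whole spectrum instead. It improves on the risk of the trace estimator by the factor $1-\beta^{-2}$.

### 3.2 Sketch of the Proofs

For Theorem 1, we measure the noise by the Euclidean norm of its $r$ largest singular values. This allows $d$ to lie below the tensor operator norm of the noise, which can be of order $\sigma\sqrt{p+T}$.

The lower bounds use uniform priors and a van Trees argument (Gill and Levit, 1995; see Wahl, 2022, for invariant models). The information about $u_*$ is governed by the posterior overlap $Q$ of a single spiked matrix. Integrating by parts on the orthogonal group, and then in the noise, gives
$$Q\le\frac{r^2}{p-d^2/\sigma^2}\qquad\text{whenever }d<\sigma\sqrt p.$$
This finite-sample inequality holds at every rank. It parallels the rank-one overlap asymptotics of El Alaoui, Krzakala and Jordan (2020).

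The least-squares rates follow from convexity and an increment bound of Schechtman (2006). For Theorem 4, convexity turns a uniform approximation of the objective into one of its gradient, and we then linearize near $u_*$.

## 4 Discussion

The loading vector can be estimated at the oracle rate once the principal network is spectrally visible, and for $r=o(p)$ only at a slower rate before that. Under homoskedastic Gaussian noise, SS-TPCA needs no correction above the threshold. Under unequal variances it may need one.

Several questions remain open.

- We do not treat the critical window $b\to1$, or determine the (SG) rate for $c<b\le1$.
- Under (SG), our bound for $V_*$ matches the lower bound only when $a^2\lesssim b$.
- When $rd^2\ll\sigma^2p\sqrt T$ and no warm start is available, we do not claim that the least-squares solution can be found efficiently.
- The trace estimator and (2) use the diagonal entries of model (1). Networks without self-loops may have a different weak-signal rate.

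# Supplementary Materials

We rescale so that $\sigma=1$. A GOE matrix is then $\sqrt2$ times a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product.

## A Preliminary Results

Write $w(\mathcal S)$ for Gaussian width. We use Gaussian concentration and the following standard bounds from Vershynin (2018). Each holds with probability at least $1-2e^{-x}$.

- **(F1)** An $m\times n$ matrix with independent, centered, $s^2$-sub-Gaussian entries has operator norm at most $Cs\sqrt{m+n+x}$ (Theorem 4.4.5).
- **(F2)** If $\|Y_z-Y_{z'}\|_{\psi_2}\le L\|z-z'\|$ on $\mathcal S$, then $\sup_{z,z'\in\mathcal S}|Y_z-Y_{z'}|\le CL(w(\mathcal S)+\sqrt x\operatorname{diam}\mathcal S)$ (Theorems 8.5.5 and 8.6.1).
- **(F3)** If $G$ is $N\times n$ standard Gaussian and $D$ is a fixed symmetric matrix, then $\|G^\top DG-(\operatorname{tr}D)I\|_{\rm op}\le C\|D\|_{\rm op}(\sqrt{N(n+x)}+n+x)$ (Hanson–Wright applied on a $1/4$-net).
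- **(F4)** If $G$ is $n\times N$ standard Gaussian and $\mathcal S\ni0$ lies in the unit ball, then $\sup_{z\in\mathcal S}\big|\|Gz\|-\sqrt n\|z\|\big|\le C(w(\mathcal S)+\sqrt x)$ (Section 9.1; Liaw et al., 2017).

We also use the semicircle law and $\|W\|_{\rm op}/\sqrt p\to2$ for the GOE (Anderson, Guionnet and Zeitouni, 2010).

Let $\mathcal B_r$ be the set of symmetric matrices of rank at most $r$ and Frobenius norm at most one. Its width is at most $C\sqrt{pr}$. Define
$$\|A\|_{(r)}=\sup_{B\in\mathcal B_r}\langle A,B\rangle,\qquad\|\mathcal E\|_{(r)}=\sup_{\|u\|=1}\|\mathcal E(u)\|_{(r)}.$$
The first quantity is the Euclidean norm of the $r$ largest singular values of $A$. If $\operatorname{rank}B\le jr$, then
$$\langle A,B\rangle\le\sqrt j\,\|A\|_{(r)}\|B\|_F,\qquad\|\mathcal E^*(B)\|\le\sqrt j\,\|\mathcal E\|_{(r)}\|B\|_F.$$
We also use $\|\mathsf{Norm}(\kappa u_*+e)-u_*\|\le2\|e\|/\kappa$ for $\kappa>0$.

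**Lemma A.1.** *Under (SG), with probability at least $1-Ce^{-x}$,*
$$\|\mathcal E\|_{(r)}\le C\sqrt{pr+T+x},\quad\|\mathcal E(u_*)\|_{\rm op}\le C\sqrt{p+x},\quad\|\mathcal E^*(P_*)\|\le C\sqrt{r(T+x)}.$$

*Proof.* By Chevet's inequality, the set $\{B\otimes u:B\in\mathcal B_r,\|u\|=1\}$ has width at most $C(\sqrt{pr}+\sqrt T)$. So (F2) gives the first bound. The second is the case $r=T=1$, applied to $\mathcal E(u_*)$. The third is (F1). ∎

Say that $A$ has *gap* $\gamma>0$ if $\lambda_r(A)-\max_{i>r}|\lambda_i(A)|\ge\gamma$. The next lemma is a variant of the Davis–Kahan theorem.

**Lemma A.2.** *If $A$ has gap $\gamma$, then $\|\Pi(A+H)-\Pi(A)\|_F\le3\|H\|_{(r)}/\gamma$ under either convention.*

*Proof.* Put $\Pi=\Pi(A)$ and $\Pi'=\Pi(A+H)$. In the algebraic convention, let $J=\Pi'$. In the magnitude convention, let $J=\sum_i\pm v_iv_i^\top$ over the selected eigenvectors, with the signs of their eigenvalues. In both cases $\langle A+H,J-\Pi\rangle\ge0$.

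The $r$ largest singular values of $A-\gamma\Pi$ sum to $\langle A-\gamma\Pi,\Pi\rangle$, so $\langle A-\gamma\Pi,\Pi-J\rangle\ge0$. Hence
$$\tfrac\gamma2\|J-\Pi\|_F^2=\gamma\langle\Pi,\Pi-J\rangle\le\langle H,J-\Pi\rangle\le\sqrt2\|H\|_{(r)}\|J-\Pi\|_F.$$
Finally, $J\preceq\Pi'$ and $\|J\|_F=\|\Pi'\|_F$ give $\|\Pi'-\Pi\|_F\le\|J-\Pi\|_F$. ∎

**Lemma A.3** (after Schechtman, 2006). *Let $G$ be a standard Gaussian matrix, $F$ an $L$-Lipschitz function, and $\mathcal S$ a set of unit vectors. With probability at least $1-2e^{-x}$,*
$$\sup_{z,z'\in\mathcal S}|F(Gz)-F(Gz')|\le CL\big(w(\mathcal S)+\sqrt x\operatorname{diam}\mathcal S\big).$$

*Proof.* Write $z=m+h$ and $z'=m-h$. Then $m\perp h$, so $Gm$ and $Gh$ are independent. Given $Gm$, the difference $F(Gz)-F(Gz')$ is an odd, $2L$-Lipschitz function of $Gh$. Its $\psi_2$ norm is therefore at most $CL\|z-z'\|$. Apply (F2). ∎

The last lemma records known spiked-matrix behavior in the form we need.

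**Lemma A.4.** *Let $M=sP_*+W$ with $W$ a GOE matrix, $r/p\to0$ and $s/\sqrt p\to\theta\in[0,\infty)$. The following limits hold in probability.*

*(i) The spectral distribution of $M/\sqrt p$ tends to the semicircle law, and $\max_{i>r}|\lambda_i(M)|/\sqrt p\to2$.*

*(ii) Both $\lambda_1(M)/\sqrt p$ and $\lambda_r(M)/\sqrt p$ tend to $2$ if $\theta\le1$, and to $\theta+1/\theta$ if $\theta>1$.*

*(iii) If $0<\theta<1$ and $R=((\theta+1/\theta)I-M/\sqrt p)^{-1}$, then*
$$\frac{\operatorname{tr}R}p\to\theta,\qquad\frac{\operatorname{tr}R^2}p\to\frac{\theta^2}{1-\theta^2},\qquad\frac{\langle R,P_*\rangle}r\to\frac\theta{1-\theta^2}.$$

*Proof.* Interlacing gives (i) and $\lambda_r(M)\ge(2-o_P(1))\sqrt p$.

At $z=v+1/v$ with $v>1$, the Stieltjes transform of the semicircle law equals $1/v$ and has derivative $-1/(v^2-1)$. Take $P_*=\operatorname{diag}(I_r,0)$, and write $A$, $G/\sqrt p$ and $D$ for the upper, off-diagonal and lower blocks of $M/\sqrt p$. With probability tending to one, $zI-D\succeq c_vI$. By (F1) and (F3), the Schur complement satisfies
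$$zI-A-p^{-1}G^\top(zI-D)^{-1}G=(v-\theta)I+o_P(1)$$
in operator norm. So $M/\sqrt p$ has $r$ eigenvalues above $z$ if $v<\theta$, and none if $v>\theta$. This proves (ii). Taking $v=1/\theta$ and inverting the Schur complement proves (iii). ∎

## B Proofs of Theorem 1 and Proposition 1

Let $\omega=a_x+b_x$, $e_k=\|u^{(k)}-u_*\|$, $m_k=\langle u^{(k)},u_*\rangle$ and $\delta_k=\delta(P^{(k)})$. We work on the event of Lemma A.1, where $\|\mathcal E\|_{(r)}\le C\omega d\sqrt r$.

**I. The two updates.** We have
$$\mathcal X(u^{(k)})=dm_kP_*+\mathcal E(u_*)+\mathcal E(u^{(k)}-u_*),$$
$$\mathcal X^*(P^{(k)})=dr(1-\delta_k^2/2)u_*+\mathcal E^*(P_*)+\mathcal E^*(P^{(k)}-P_*).$$
Lemma A.2 and the normalization bound give
$$\delta_{k+1}\le C(b_x+\omega e_k)/m_k\ \ \text{if }m_k>0,\qquad e_k\le C(a_x+\omega\delta_k)\ \ \text{if }\delta_k\le1. \tag{3}$$
Suppose $\delta_k\le1$. Then $e_k\le C\omega$ and $m_k\ge1/2$. It follows that $\delta_{k+1}\le C(b_x+a_x^2)\le1/4$ and $e_{k+1}\le C(a_x+b_x^2)$. So part (a) follows by induction once $\delta_1\le1$.

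**II. Initialization.** Under (I1), the first inequality in (3) gives $\delta_1\le1$.

Under (I2), put $\zeta=\mathcal X^*(I)=dr\,u_*+\sum_iD_i$, where $D_i=(E_{iit})_{t\le T}$. With probability at least $1-Ce^{-x}$,
$$\langle\zeta,u_*\rangle\ge dr-C\sqrt{px}\ge dr/2,\qquad\|\zeta\|\le dr+C\sqrt{p(T+x)}.$$
The off-diagonal noise is independent of $\zeta$. So the off-diagonal part of $\mathcal E(\zeta)$ has operator norm at most $C\sqrt{p+x}\,\|\zeta\|$.

The $i$th diagonal entry of $\mathcal E(\zeta)$ is $\|D_i\|^2+\langle D_i,\zeta-D_i\rangle$, and $\zeta-D_i$ is independent of $D_i$. By a union bound, all these entries are at most $C(T+p+x+\sqrt{p+x}\,\|\zeta\|)$ in absolute value, with probability at least $1-Ce^{-x}$. Lemma A.2 now gives
$$\delta_1\le\frac{6\|\mathcal E(\zeta)\|_{\rm op}}{d^2r}\le C\Big(\omega+\frac{(p+x)\sqrt{T+x}}{d^2r}\Big)\le1.$$

We also note that $\hat u_{\rm LS}$ satisfies (I1). Comparing its objective value with that of the truth gives
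$$d\langle\hat P_{\rm LS},P_*\rangle\langle\hat u_{\rm LS},u_*\rangle\ge dr-2\sqrt r\,\|\mathcal E\|_{(r)},$$
so $\langle\hat u_{\rm LS},u_*\rangle\ge1-C\omega$.

**III. Cross-fitting.** By part I, $\hat d=d(1+O(\omega))$. So $\tau$ is one of at most three deterministic values in $[d/8,d/2]$, and by a union bound we may treat it as fixed.

Let $\omega_0$ be a small constant, and take $c\le\omega_0/2$. Apply the first bound of Lemma A.1, with deviation parameter $\omega_0^2d^2$, to $\mathcal E$, to its diagonal and off-diagonal parts, and to every $\Omega_j^\pm\odot\mathcal E$. Since $K\le d^2$ and $x\le\omega_0^2d^2/4$, all these tensors have $\|\cdot\|_{(r)}\le C\omega_0d\sqrt r$ with probability at least $1-Ce^{-x}$.

Call a matrix *admissible* if it equals $A_1+A_2$ with $\|A_1\|_F\le2d\sqrt r$ and $\|A_2\|_{(r)}\le d\sqrt r/16$. Every argument of $\mathsf{Soft}$ below is admissible. By Weyl's inequality, an admissible matrix has at most $1025r$ eigenvalues above $\tau$.

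The matrix $\mathsf{Soft}(A)$ is the Euclidean projection of $A-\tau I$ onto the positive semidefinite cone. Therefore $\|\mathsf{Soft}(A)-\mathsf{Soft}(A')\|_F^2\le\langle A-A',\mathsf{Soft}(A)-\mathsf{Soft}(A')\rangle$. For admissible $A,A'$, the rank bound turns this into
$$\|\mathsf{Soft}(A)-\mathsf{Soft}(A')\|_F\le C\|A-A'\|_{(r)}. \tag{4}$$

*The signal at $u_*$.* Put $\eta=r^{-1}\sum_i(P_*)_{ii}^2$, $N_j=\Xi_j\odot P_*$ and $\nu_j=\|N_j\|_{(r)}/\sqrt r\le1$. A closed four-step walk contributes to $\mathbb E\operatorname{tr}N_j^4$ only if two opposite vertices coincide. Thus
$$\mathbb E\operatorname{tr}N_j^4\le2\sum_i\Big(\sum_l(P_*)_{il}^2\Big)^2=2\eta r.$$
Since $\nu_j^4\le\operatorname{tr}(N_j^4)/r$, Hoeffding's inequality gives $K^{-1}\sum_j\nu_j\le(2\eta)^{1/4}+\sqrt{x/K}$ with probability at least $1-e^{-x}$.

Compare each term of $B(u_*)$ with $\mathsf{Soft}(dP_*)=(d-\tau)P_*$ using (4):
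$$\langle\mathsf{Soft}(\mathcal X(u_*)),I\odot P_*\rangle\ge dr(\eta/2-C\omega_0),$$
$$\langle\mathsf{Soft}(\Omega_j^+\odot\mathcal X(u_*)),P_*-N_j\rangle\ge dr(1/2-C\nu_j-C\omega_0).$$
Summing,
$$\frac{\langle B(u_*),P_*\rangle}{dr}\ge\frac12+\frac{C_0\eta}2-C\eta^{1/4}-C\sqrt{x/K}-C(1+C_0)\omega_0\ge\frac14. \tag{5}$$
For the last step, choose $C_0$ so that $C\eta^{1/4}\le1/12+C_0\eta/2$ for all $\eta\ge0$. Then take $K/x$ large and $\omega_0$ small.

*The noise at $u_*$.* Let $B_j$ be the $j$th masked term of $B(u_*)$. By (4), $\|B_j\|_F\le Cd\sqrt r$. Condition on $\Xi_j$ and on the noise at the positions where $\Xi_j=1$. Then $B_j$ is fixed and supported on the remaining positions. By (F1), the variable
$$\big(\|\mathcal E^*(B_j)\|/\|B_j\|_F-C\sqrt T\big)_+$$
has $\psi_2$ norm at most $C$, and so does its average over $j$. The masked terms therefore contribute at most $Cd\sqrt{r(T+x)}$ to $\|\mathcal E^*(B(u_*))\|$.

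For the diagonal term, let $\mathcal D=I\odot\mathcal E$ and $M'=\mathcal X(u_*)-\mathcal D(u_*)$. Since $M'$ is independent of $\mathcal D$, (F1) gives $\|\mathcal D^*(\mathsf{Soft}(M'))\|\le Cd\sqrt{r(T+x)}$. By (4), replacing $M'$ with $\mathcal X(u_*)$ changes this vector by at most $C\|\mathcal D\|_{(r)}\|\mathcal D(u_*)\|_{(r)}$.

Put $L=r\log(ep/r)\le\min\{p,2\sqrt{pr}\}$. By (F1) and a union bound over sets of $r$ vertices, that product is at most
$$C\sqrt{(L+T+x)(L+x)}\le C\sqrt{(p+x)\,r\,(T+x)}\le Cd\sqrt{r(T+x)}.$$
Altogether, with probability at least $1-Ce^{-x}$,
$$\|\mathcal E^*(B(u_*))\|\le Ca_xd^2r. \tag{6}$$

*Contraction.* Let $u$ be a unit vector and $e=\|u-u_*\|$. By (4), moving from $u_*$ to $u$ changes each $\mathsf{Soft}$ term by a matrix of rank at most $Cr$ and Frobenius norm at most $Cd\sqrt r\,e$. Since $\mathcal E^*(\Omega\odot\Delta)=(\Omega\odot\mathcal E)^*(\Delta)$,
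$$|\langle B(u)-B(u_*),P_*\rangle|\le Cdr\,e,\qquad\|\mathcal E^*(B(u)-B(u_*))\|\le C\omega_0d^2r\,e.$$
Now $\mathcal X^*(B(u))=d\langle B(u),P_*\rangle u_*+\mathcal E^*(B(u))$. If $e$ is below a small constant, (5) and (6) show that the next iterate has error at most $Ca_x+C\omega_0e\le Ca_x+e/2$. The starting error is at most $C\omega$, so part (b) follows.

**IV. Gaussian noise.** Rotate the third mode so that $u_*=(1,0,\dots,0)$. Write $M=X_1=dP_*+E_1$. The other $n=T-1$ slices form a pure-noise tensor $\mathcal Z$ independent of $M$. With $u^{(k)}\propto(1,y_k)$, Algorithm 1 becomes
$$P^{(k+1)}=\Pi(M+\mathcal Z(y_k)),\qquad y_k=\mathcal Z^*(P^{(k)})/\kappa_k,\qquad\kappa_k=\langle M,P^{(k)}\rangle. \tag{7}$$
Put $\Pi_0=\Pi(M)$ and $g=\mathcal Z^*(\Pi_0)$. By independence, $g\sim\mathcal N(0,2rI_n)$, so $\|g\|\le Ca_xdr$ with probability at least $1-2e^{-x}$.

The matrix $M$ has gap $d/2$, and $\kappa_k\ge dr/3$ for $k\ge1$. By Lemma A.2,
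$$\|y_{k+1}\|\le\frac{3}{dr}\Big(\|g\|+\frac{C\|\mathcal E\|_{(r)}^2}d\|y_k\|\Big)\le Ca_x+C\omega^2\|y_k\|.$$
Since $e_k\le\|y_k\|$ and $\|y_1\|\le1/2$, this proves the first claim of (c).

For the second claim, note that $P^{(k+1)}=\Pi(\kappa_kM+\mathcal Z(\mathcal Z^*(P^{(k)})))$. By (F4) on $\mathcal B_{2r}$ and polarization, $\mathcal Z(\mathcal Z^*(P^{(k)}))=2nP^{(k)}+\Delta_k$, where
$$\|\Delta_k\|_{(r)}\le C\sqrt r\big(\sqrt{T(pr+x)}+pr+x\big)\le C\omega b_xd^2r^{3/2}.$$
Apply Lemma A.2 with $A=(\kappa_kd+2n)P_*$ and $H=\kappa_kE_1+2n(P^{(k)}-P_*)+\Delta_k$. This gives $\delta_{k+1}\le Cb_x+Ca^2\delta_k$. Since $\delta_2\le1/4$, the claim follows. ∎

**Proof of Proposition 1.** Take $u_*=(1,1,0,\dots,0)/\sqrt2$ and $P_*=\operatorname{diag}(I_r,0)$. Let $E_t=0$ for $t\ge2$, and
$$E_1=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix},$$
where $G$ is a $(p-r)\times r$ matrix of independent signs. Its singular values satisfy $\sum_is_i^2=r(p-r)$ and $s_i\le C\omega d$.

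For $k\ge1$, the vector $u=u^{(k)}$ is within $C\omega$ of $u_*$. In the singular bases of $G$, the matrix $\mathcal X(u)$ splits into a zero block and the blocks
$$\begin{pmatrix}dm_k&u_1s_i\\u_1s_i&0\end{pmatrix}.$$
Both conventions select the top eigenvector of each such block. Hence
$$\langle E_1,P^{(k+1)}\rangle=\sum_i\frac{2u_1s_i^2}{\sqrt{d^2m_k^2+4u_1^2s_i^2}}\ge\frac{crp}d.$$
The component of $\mathcal X^*(P^{(k+1)})$ orthogonal to $u_*$ has length $\langle E_1,P^{(k+1)}\rangle/\sqrt2$, and the whole vector has length at most $2dr$. So the sine is at least $cp/d^2$. The least-squares solution is covered because it is a fixed point satisfying (I1). ∎

## C Lower Bounds for Theorems 2 and 3

Assume (G), and let the true parameters $u$ and $P$ be independent and uniformly distributed. Put $M=\mathcal X(u)=dP+W$ and
$$\bar P=\mathbb E[P\mid\mathcal X,u]=\mathbb E[P\mid M],\qquad Q=\mathbb E\|\bar P\|_F^2=\mathbb E\langle\bar P,P\rangle\le r.$$

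**Lemma C.1.** $\ p\bar P-rI=d\,\mathbb E[(I-P)MP\mid M]$.

*Proof.* The posterior density of $P$ is proportional to $e^{d\langle M,P\rangle/2}$. For antisymmetric $A$, the uniform law is invariant under $P\mapsto e^{sA}Pe^{-sA}$. Differentiating $\int Pe^{d\langle M,P\rangle/2}\,dP$ along this flow gives
$$\mathbb E\big[\,[A,P]+\tfrac d2\langle M,[A,P]\rangle P\ \big|\ M\big]=0,\qquad[A,P]=AP-PA.$$
Take $A=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$, for which $\langle M,[A,P]\rangle=2(MP-PM)_{ij}$. Read off entry $(j,l)$ and sum over $j$. The first term sums to $(rI-pP)_{il}$, and the second to $d(MP-PMP)_{il}$. ∎

**Lemma C.2.** *(i) If $d^2<p$, then $Q\le r^2/(p-d^2)$.*

*(ii) If $r/p\to0$ and $b\to\beta\in[0,1)$, then $Q\le(1+o(1))\,r(1-\beta^2)^2$.*

*Proof.* (i) Pair Lemma C.1 with $\bar P$, and use $(I-P)MP=(I-P)WP$:
$$pQ-r^2=d\,\mathbb E\langle\bar P,(I-P)WP\rangle.$$
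Condition on $P$, and choose a basis in which $P=\operatorname{diag}(I_r,0)$. The inner product is then $\sum_{j\le r<i}\bar P_{ij}W_{ij}$.

Let $P'$ be a fresh draw from the posterior given $M$. Then $\partial\bar P_{ij}/\partial W_{ij}=d\operatorname{Var}(P'_{ij}\mid M)$. Gaussian integration by parts gives
$$pQ-r^2\le d^2\,\mathbb E\sum_{j\le r<i}(P'_{ij})^2\le d^2\,\mathbb E\|P'P\|_F^2=d^2Q.$$

(ii) For $\beta=0$, use $Q\le r$. For $\beta>0$, substitute $PMP=dP+PWP$ in Lemma C.1:
$$\big((p+d^2)I-dM\big)\bar P=rI-d\,\mathbb E[PWP\mid M].$$
The right side has Frobenius norm $O_P(r\sqrt p)$, since $\mathbb E\|PWP\|_F^2=r(r+1)$.

Let $\Pi=\Pi(M)$. By Lemma A.4, $(p+d^2)I-dM\succeq c_\beta pI$ on the range of $I-\Pi$, with probability tending to one. Hence $\|(I-\Pi)\bar P\|_F^2=O_P(r^2/p)=o_P(r)$. This quantity is at most $r$, so its mean is $o(r)$. By Jensen's inequality,
$$Q\le\mathbb E\|\Pi\bar P\Pi\|_F^2+o(r)\le r\,\mathbb E\|\Pi P\Pi\|_{\rm op}^2+o(r).$$

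For a unit vector $v$ in the range of $\Pi$ and fixed $s>0$, we have $\lambda_r(M)+sd\,v^\top Pv\le\lambda_1(M+sdP)$. Lemma A.4 turns this into $\|\Pi P\Pi\|_{\rm op}\le1-\beta^2/(1+s)+o_P(1)$. Take expectations and let $s\downarrow0$. ∎

We use two elementary facts. First, under a density proportional to $e^{\langle h,u\rangle}$ on the sphere, the divergence theorem gives
$$\mathbb E[\Delta f+\langle\nabla f,h\rangle]=0, \tag{8}$$
where $\Delta$ and $\nabla$ are the spherical Laplacian and gradient. The posterior of $u$ given $(\mathcal X,P)$ has this form, with $h=\frac d2\mathcal X^*(P)$. Second, for positive $N,N',J$ and $\ell\ge0$,
$$N-N'\ell\le\sqrt{NJ\ell}\quad\Longrightarrow\quad\ell\ge\frac N{2N'+J}. \tag{9}$$
This is clear if $N-N'\ell<0$, and follows by squaring otherwise.

**I. The loading vector.** Let $\hat u$ be any estimator, and put $\ell=\mathbb E\sin^2\angle(\hat u,u)$. The function $f(u)=\langle\hat u,u\rangle^2$ has $\Delta f=2-2Tf$. So (8) gives
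$$T-1-T\ell=\tfrac d2\,\mathbb E\big[\langle\hat u,u\rangle\,\langle(I-uu^\top)\hat u,\mathcal X^*(P)\rangle\big].$$
Conditioning on $(\mathcal X,u)$ replaces $P$ by $\bar P$. Given $(u,M)$, the vector $(I-uu^\top)\mathcal X^*(\bar P)$ is $\mathcal N(0,2\|\bar P\|_F^2(I-uu^\top))$. Cauchy–Schwarz and (9) yield
$$T-1-T\ell\le\sqrt{(T-1)\,\ell\,d^2Q/2},\qquad\mathfrak R_u\ge\frac{T-1}{2T+d^2Q/2}. \tag{10}$$

Inserting $Q\le r$ and Lemma C.2(ii) gives the lower bounds above the threshold in Theorems 2 and 3(a). For $b>1$, Lemma C.2(i) gives $d^2Q\le r^2/(b^2-1)$, which yields the lower bounds in Theorems 2 and 3(b). If $\beta>1$ and $T/r^2\to\infty$, the first inequality in (10) forces $\ell\to1$.

**II. The principal network.** Let $\hat P$ be any estimator. Put $\ell=\mathbb E\,\delta(\hat P)^2/2$, $\bar u=\mathbb E[u\mid\mathcal X,P]$ and $\rho=\mathbb E\|\bar u\|^2\le1$. Pair Lemma C.1 with $\hat P$, then condition on $(\mathcal X,P)$:
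$$r(p-r-p\ell)=d\,\mathbb E\big\langle(I-P)\hat PP,\ (I-P)\mathcal X(\bar u)P\big\rangle\le d\sqrt{r\ell}\,\sqrt{r(p-r)\rho}.$$
The last step uses that, given $P$, the vector $\bar u$ is a function of $\mathcal X^*(P)$, which is independent of the pure-noise blocks $(I-P)X_tP$. By (9), $\ell\ge(p-r)/(2p+d^2\rho)$.

Applying (8) to $f(u)=\langle\bar u,u\rangle$ gives
$$(T-1)\rho=\tfrac d2\,\mathbb E\langle\bar u,(I-uu^\top)\mathcal X^*(P)\rangle\le\tfrac d2\sqrt{2r(T-1)\rho}.$$
So $\rho\le\min\{1,a^{-2}\}$, and $\mathfrak R_V\ge c\min\{1,b^2+a^2b^2\}$. ∎

## D Upper Bounds for Theorem 2

**I. Sub-Gaussian noise.** The normalization bound gives $\mathbb E\|\tilde u-u_*\|^2\le8pT/(r^2d^2)$. This is the rate below the threshold.

For $b\le c$, we may assume that $a$ is small, since otherwise the claimed rate is constant. Run Algorithm 2 from $\hat u_{\rm LS}$, with $K=\lfloor d^2\rfloor$ and $k\ge\log_2(1/a)$. Integrating Theorem 1(b) over $1\le x\le c'd^2$ bounds the risk by $Ca^2+Ce^{-c'd^2}$. The second term is at most $Cd^{-4}\le Ca^2$, because $r\le d^2$.

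**II. A lemma on maximizers.**

**Lemma D.1.** *Let $F$ be convex and $L$-Lipschitz, $G$ a standard Gaussian matrix, and $\mu$ a fixed vector. Let $\mathcal S\ni z_*$ be a set of unit vectors on which $\langle z,z_*\rangle\ge s_0$, where $s_0\in[-1,0]$. Suppose that, for some $D\ge1$ and all $\rho>0$,*
$$w(\{z\in\mathcal S:\|z-z_*\|\le\rho\})\le\rho\sqrt D.$$
*Let $\hat z$ maximize $F(\langle z,z_*\rangle\mu+Gz)$ over $\mathcal S$, and put $\Gamma=F(\mu+Gz_*)-F(s_0\mu+Gz_*)$. Then, for every $\gamma>0$,*
$$\mathbb E\|\hat z-z_*\|^4\le C(L^2D/\gamma^2)^2+16\,\mathbb P(\Gamma<\gamma).$$

*Proof.* Put $f(s)=F(s\mu+Gz_*)$. On the event $\Gamma\ge\gamma$, convexity gives $f(s)\le f(1)-\gamma(1-s)/2$ for $s\in[s_0,1]$.

For $j\ge1$, let $\rho_j=2^jC_1L\sqrt{D+x}/\gamma$. On the shell $\rho_j/2<\|z-z_*\|\le\rho_j$, the inner product $\langle z,z_*\rangle$ lies in $[s_0,1-\rho_j^2/8]$. By convexity, the objective at $z$ is at most the larger of the values of $F(s\mu+Gz)$ at the two endpoints $s$ of this interval.

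Apply Lemma A.3 at both endpoints. Outside an event of probability $4e^{-x-j}$, the objective on the shell is at most
$$f(1)-\gamma\rho_j^2/16+CL\rho_j\sqrt{D+x+j}.$$
For $C_1$ large, this is less than $f(1)$, the objective at $z_*$. Summing over $j$ gives
$$\mathbb P\big(\Gamma\ge\gamma,\ \|\hat z-z_*\|>C_1L\sqrt{D+x}/\gamma\big)\le Ce^{-x}.$$
Integrate in $x$. ∎

**III. The loading vector under (G).** Let $\Sigma_r(A)$ be the sum of the $r$ largest eigenvalues of $A$. This function is convex, monotone and $\sqrt r$-Lipschitz, and $\hat u_{\rm LS}$ maximizes $\Sigma_r(\mathcal X(u))$. Lemma D.1 applies with $D=T$, $L=\sqrt{2r}$ and $s_0=-1$. By monotonicity, $\Gamma\ge\Gamma(d)$, where
$$\Gamma(s)=\Sigma_r(sP_*+W)-\Sigma_r(W)\in[0,rs],\qquad W=\mathcal E(u_*).$$

We claim that $\mathbb E\Gamma(d)\ge c_\varepsilon rd$ when $b\le1-\varepsilon$. By convexity, $\Gamma(s)/s$ is nondecreasing, so it suffices to treat $s=\theta\sqrt p$ with $\theta=1/(1-\varepsilon)$. Rotation invariance gives $\mathbb E\Gamma(s)\ge s\,\mathbb E\langle\Pi(W),P_*\rangle=sr^2/p$, with $\Pi$ taken algebraically. So any sequence along which $\mathbb E\Gamma(s)/(rs)\to0$ must have $r/p\to0$. But along such a sequence, Lemma A.4 gives $\Gamma(s)/(rs)\to(\theta+1/\theta-2)/\theta>0$ in probability. This contradiction proves the claim.

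Take $\gamma=c_\varepsilon rd/2$. Gaussian concentration gives $\mathbb P(\Gamma<\gamma)\le e^{-c'_\varepsilon rd^2}\le C_\varepsilon a^4$. Therefore
$$\mathbb E\|\hat u_{\rm LS}-u_*\|^4\le C_\varepsilon a^4. \tag{11}$$

**IV. The principal network under (G).** The projection $\hat P_{\rm LS}$ maximizes $\|\mathcal X^*(P)\|$. Apply Lemma D.1 with $z=P/\sqrt r$, $F=\|\cdot\|$, $\mu=d\sqrt{r/2}\,u_*$ and $s_0=0$. Differences of projections have rank at most $2r$, so we may take $D=Cpr$.

With $g=Gz_*$,
$$\Gamma=\frac{\|\mu\|^2+2\langle\mu,g\rangle}{\|\mu+g\|+\|g\|}\ge\frac{c\|\mu\|^2}{\|\mu\|+\sqrt T}$$
outside an event of probability $2e^{-c\|\mu\|^2}\le Cb^4$. The lemma gives $\mathbb E\,\delta(\hat P_{\rm LS})^2\le C(b^2+a^2b^2)$. ∎

## E Proof of Theorem 4 and Upper Bounds for Theorem 3

In this section, constants may depend on $\beta$ and $\varepsilon$. Parts I and II prove Theorem 4, using the coordinates of (7). There, Lemma A.1 gives $\|\mathcal E\|_{(r)}\le Cd\sqrt r$ with probability tending to one.

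**I. Global contraction.** For $m\in[\beta+\varepsilon/2,1]$, put $h_m=m+\beta^2/m\ge2\beta+c$ and
$$F_m(A)^2=\sum_{i\le r}(\lambda_i(A)-dh_m)^2+\sum_{i\le r}(-\lambda_{p+1-i}(A)-2\beta d)_+^2.$$
By the Hoffman–Wielandt inequality, $F_m$ is 1-Lipschitz. For fixed $m$ and a fixed unit vector $u$, Lemma A.4 gives $F_m(dmP_*+\mathcal E(u))=o_P(d\sqrt r)$. When $\beta=0$, Weyl's inequality gives the same bound.

Since $\sqrt T=o(d\sqrt r)$, Lemma A.3 makes the bound uniform in $u$. The left side is $Cd\sqrt r$-Lipschitz in $m$, so a finite grid makes it uniform in $m$ as well. Taking $m=u_1$,
$$\sup_{\|u\|=1,\ u_1\ge\beta+\varepsilon/2}F_{u_1}(\mathcal X(u))=o_P(d\sqrt r). \tag{12}$$

Let $\Phi(v)=\Sigma_r(\mathcal X(v))/(rd)$ and $\varphi(v)=v_1+\beta^2\|v\|^2/v_1$. By (12) and homogeneity, $\Phi=\varphi+o_P(1)$ uniformly on a neighborhood, of fixed radius, of the cap $\{\|u\|=1,\ u_1\ge\beta+\varepsilon\}$. The Hessian of $\varphi$ is bounded there.

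In the algebraic convention, $q(u)=\mathcal X^*(\Pi(\mathcal X(u)))/(rd)$ is a subgradient of $\Phi$ at $u$. So for every unit vector $e$ and small fixed $s>0$,
$$\langle q(u),e\rangle\le\frac{\Phi(u+se)-\Phi(u)}s\le\langle\nabla\varphi(u),e\rangle+Cs+\frac{o_P(1)}s.$$
Hence $q(u)=\nabla\varphi(u)+o_P(1)$ uniformly on the cap.

The same holds in the magnitude convention. Each replacement of a top eigenvalue by a bottom one contributes at least $cd^2$ to $F_{u_1}^2$. By (12), there are $o_P(r)$ replacements. They change $\Pi$ by $o_P(\sqrt r)$ in Frobenius norm, and so change $q$ by $o_P(1)$.

For $u\propto(1,y)$, we have $\nabla\varphi(u)=(1+2\beta^2-\beta^2/u_1^2,\ 2\beta^2y)$. One iteration therefore maps $y$ to
$$\frac{2\beta^2}{2\beta^2+1-\beta^2/u_1^2}\,y+o_P(1).$$
The factor is at most $1-c$ on the cap. So the cap is invariant with probability tending to one, and
$$\sup_{u^{(0)}}\ \sup_{k\ge\log(1/a)}\|y_k\|=o_P(1). \tag{13}$$

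**II. Local expansion.** Let $(\lambda_i,v_i)$ be the eigenpairs of $M$. The top $r$ eigenvalues are $d(1+\beta^2+o_P(1))$, and $M$ has gap $cd$ with probability tending to one. Define
$$\mathcal L(H)=\sum_{i\le r<j}\frac{v_i^\top Hv_j}{\lambda_i-\lambda_j}\,(v_iv_j^\top+v_jv_i^\top).$$

Apply Lemma A.3 to the Frobenius distance from the set $\{A:\|A\|_{\rm op}\le3\sqrt p\}$. At a fixed slice of $\mathcal Z$, this distance vanishes with probability tending to one. So, uniformly in $y$,
$$\mathcal Z(y)=H+H',\qquad\|H\|_{\rm op}\le3\sqrt p\,\|y\|,\qquad\|H'\|_F=O_P(\sqrt T)\|y\|.$$

Let $\|y\|\le c$. Expanding the resolvent on a circle of radius of order $d$ around $d(1+\beta^2)$ gives
$$\|\Pi(M+H)-\Pi_0-\mathcal L(H)\|_{\rm op}\le C\|H\|_{\rm op}^2/d^2\le C\|y\|^2.$$
This remainder has rank at most $4r$. Adding $H'$ changes the projection by at most $C\|H'\|_F/d$ in Frobenius norm, by Lemma A.2. It changes $\mathcal L$ by at most the same amount. Thus
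$$\|\Pi(M+\mathcal Z(y))-\Pi_0-\mathcal L(\mathcal Z(y))\|_F\le\sqrt r\,\|y\|\big(C\|y\|+o_P(1)\big). \tag{14}$$
The matrix in (14) also has rank at most $4r$, so applying $\mathcal Z^*$ multiplies the bound by at most $Cd\sqrt r$.

Given $M$, the vectors $g_{ij}=(v_i^\top Z_tv_j)_t$ for $i\le r<j$ are independent $\mathcal N(0,I_n)$. By (F3),
$$\mathcal Z^*\mathcal L\mathcal Z=\sum_{i\le r<j}\frac{2g_{ij}g_{ij}^\top}{\lambda_i-\lambda_j}=\Big(\sum_{i\le r<j}\frac2{\lambda_i-\lambda_j}\Big)I+O_P\Big(\frac{\sqrt{prT}+T}d\Big)=2\beta^2rd\,I+o_P(rd).$$
For $\beta>0$, the last step uses that the semicircle Stieltjes transform equals $\beta$ at $\beta+1/\beta$. For $\beta=0$, the scalar sum is $O_P(rp/d)=o_P(rd)$.

The numerator and denominator in (7) therefore satisfy
$$\big\|\mathcal Z^*(P^{(k+1)})-g-2\beta^2rd\,y_k\big\|\le rd\|y_k\|\big(C\|y_k\|+o_P(1)\big),$$
$$\kappa_{k+1}=rd\big(1+\beta^2+O(\|y_k\|)+o_P(1)\big).$$
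Put $y_*=g/(rd(1-\beta^2))$, so that $\|y_*\|=O_P(a)$. By (13), uniformly for $k\ge\log(1/a)$,
$$\|y_{k+1}-y_*\|\le\Big(\frac{2\beta^2}{1+\beta^2}+o_P(1)\Big)\|y_k-y_*\|+o_P(a).$$
After $C\log(1/a)$ further steps, $\|y_k-y_*\|=o_P(a)$. Finally, $u^{(k)}=u_*+(0,y_k)+O(\|y_k\|^2)$. This proves Theorem 4 with $\xi=(0,y_*)$. ∎

**III. Upper bound in Theorem 3(a).** By (11), the fixed point $\hat u_{\rm LS}$ lies in the cap with probability tending to one. Theorem 4 gives $\hat u_{\rm LS}-u_*=\xi+o_P(a)$. The fourth-moment bound (11) supplies uniform integrability, so
$$\mathbb E\|\hat u_{\rm LS}-u_*\|^2=\mathbb E\|\xi\|^2+o(a^2)=(1+o(1))\frac{2(T-1)}{rd^2(1-\beta^2)^2}.$$
Since $\sin\angle(\hat u_{\rm LS},u_*)\le\|\hat u_{\rm LS}-u_*\|$, this matches the lower bound in Section C. ∎

**IV. Upper bound in Theorem 3(b).** Put $\theta=1/\beta$ and $s^2=2(T-1)b^2/r^2\to0$. Let $m=\langle\tilde u,u_*\rangle$ and $v=u_*-m\tilde u$. The trace vector is $\zeta=\mathcal X^*(I)\sim\mathcal N(dr\,u_*,2pI)$. Hence $\|\zeta\|/(dr)\to1$ and $m\to1$ in probability, and
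$$\mathbb E\|\tilde u-u_*\|^4\le Cs^4,\qquad\mathbb E\|v\|^2=(1+o(1))s^2.$$

The traceless parts of the noise slices are independent of $\zeta$. So $\mathcal X(\tilde u)$ can be written as $dmP_*+W+O_P(\sqrt{T/p})I$, with $W$ a GOE matrix. It differs from $dP_*+W$ by $o_P(\sqrt p)$ in operator norm.

Let $R^\circ$ be the traceless part of the matrix $R$ in (2). Lemma A.4 and the resolvent identity give
$$\frac{\langle R^\circ,P_*\rangle}r\to\frac{\theta^3}{1-\theta^2},\qquad\frac{\|R^\circ\|_F^2}p\to\frac{\theta^4}{1-\theta^2}$$
in probability. Both ratios are bounded, because of the truncation in the definition of $R$.

Since $\mathcal X^*(I)$ is parallel to $\tilde u$, we may replace $R$ by $R^\circ$ in (2). Given $\zeta$ and $\mathcal X(\tilde u)$, the traceless noise in directions orthogonal to $\tilde u$ keeps its original law. So the correction term in (2) has conditional law $\mathcal N(\alpha v,\ \nu(I-\tilde u\tilde u^\top))$, where
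$$\alpha=(b-b^{-1})\frac{\langle R^\circ,P_*\rangle}r\to\theta^2,\qquad\frac{(T-1)\nu}{s^2}=(b-b^{-1})^2\frac{\|R^\circ\|_F^2}p\to\theta^2(1-\theta^2).$$

The sine of the angle between $\hat u_{\rm OS}$ and $u_*$ is at most the distance from $u_*$ to the unnormalized vector in (2). Also, $(1-m)^2=\|\tilde u-u_*\|^4/4$. Therefore
$$\begin{aligned}\mathbb E\sin^2\angle(\hat u_{\rm OS},u_*)&\le\mathbb E\big[(1-m)^2+(1-\alpha)^2\|v\|^2+(T-1)\nu\big]\\&=s^2\big[(1-\theta^2)^2+\theta^2(1-\theta^2)+o(1)\big]\\&=(1+o(1))\frac{2(T-1)(\beta^2-1)}{r^2}.\end{aligned}$$
This matches the lower bound in Section C and completes the proof of Theorem 3. ∎
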